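\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cl}{\underline{c}}
\newcommand{\ch}{\bar{c}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qh}{\bar{q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Complexity of Payments in an Optimal Multi-Unit Combinatorial
Procurement Auction with Random Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal auction of Gujar and Narahari for single minded, capacitated
sellers finds its allocation with one linear program. This paper asks what
it takes to find the payments. Goods are divisible, and the $n$ sellers'
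types are i.i.d.\ from a fixed smooth, positive, regular and efficiently
computable density. Unless costs are uniform, computing the payments to
exponentially small error on most bid profiles is \#P-hard under randomized
reductions, even with bundles of at most three items. This extends to every
deterministic, dominant strategy, ex-post individually rational auction
whose cost is exponentially close to optimal. With bundles of at most two
items, $O(n)$ linear programs per seller suffice in expectation. Bayesian
incentive compatibility needs far less. If the cost range starts at zero,
one formula for unit prices, which involves neither the bundles nor the
demands, is exactly optimal in every market. Rules of this kind exist for
all $n$ only if the range starts at zero, and for $n\ge2$ they have
infinite variance in some market.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}
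A buyer who needs large quantities of several items often faces suppliers
who produce them jointly. Gujar and Narahari \cite{GN} model each supplier
as \emph{single minded} and \emph{capacitated}. He offers one bundle, and he
privately knows its unit cost and how much of it he can deliver. Under a
regularity condition, they find the cheapest auction that is Bayesian
incentive compatible (BIC) and interim individually rational (IR). It
replaces costs by virtual costs and solves a covering linear program.
Appealing to Mookherjee and Reichelstein \cite{MR}, they observe that the
auction is even dominant strategy incentive compatible (DSIC). So the
stronger incentive property costs the buyer no money.

To run the auction, the buyer must also compute the payments. In two
familiar cases this is about as easy as computing the allocation. A
Vickrey--Clarke--Groves payment takes one more optimization, and a Myerson
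payment to a bidder who simply wins or loses is a single threshold. The
multi-unit combinatorial auction falls under neither case. A seller's order
shrinks in many steps as his bid rises. Each step is a breakpoint of a
parametric linear program, and each is passed through the inverse of the
virtual cost function before it is added to the bill.

We ask whether the buyer can work out this sum. The auction is designed for
a prior, so a few bad bid profiles would not be a convincing obstacle. We
therefore ask the question for bids \emph{drawn from that prior}.

\subsection{Contributions and Outline}
Myerson \cite{My} characterized optimal single item auctions. Iyengar and
Kumar \cite{IK} treated procurement of one item from sellers with private
capacities, and \cite{GN} extended this to bundles.

Fadel and Segal \cite{FS} asked how much harder payments can be than
allocations. Dobzinski and Ron \cite{DR} and Rubinstein et al.\ \cite{RSTWZ}
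proved exponential gaps in worst case communication, using specially
constructed type spaces. Gopalan, Nisan and Roughgarden \cite{GNR} showed
that the \emph{expected} revenue of Myerson's auction can be \#P-hard to
compute, in settings where the auction itself is easy to run.

Parametric linear programs can have exponentially many breakpoints
\cite{Mu}. The hardness result closest to ours is due to Disser and Skutella
\cite{DS}. They prove that several questions about parametric flows are
NP-hard, including the evaluation of a nonlinear sum over the breakpoints.
Their instances are encoded in the costs. In an auction the costs are random
bids, and for flows random costs remove the exponential behavior
\cite{BCMRR}. We know of no earlier hardness result for payments that holds
for random bids from a fixed prior.

On the positive side, a random payment with the correct mean takes one more
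optimization per bidder \cite{APTT}. Babaioff, Kleinberg and Slivkins
\cite{BKS} need a single call to the allocation rule in all, but they
perturb the bids and so change the allocation. They also record a simpler
Bayesian variant due to Hartline. Wilkens and Sivan \cite{WS} study the
tradeoff between this change and the size of the payments.

Our contributions, under the assumptions of Section \ref{sec:model}, are as
follows.
\begin{enumerate}
\item For \emph{every} admissible prior with non-uniform costs, computing
payments to exponential accuracy is \#P-hard on random bids, with bundles of
at most three items. This covers all deterministic, DSIC and ex-post IR
auctions that are exponentially close to optimal (Theorem \ref{thm:hard}).
For accuracy $\eps$, polynomial dependence on $1/\eps$ is sufficient
(Proposition \ref{prop:approx}), and it is necessary under the randomized
exponential time hypothesis.
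\item Both conditions are sharp. With bundles of at most two items, an exact
payment takes $O(n)$ linear programs in expectation (Theorem \ref{thm:two}).
With uniform costs it takes one beyond the allocation.
\item If the cost range starts at zero, we give a deterministic, BIC,
ex-post IR and exactly optimal auction that solves only the allocation
program. Its unit prices do not depend on what is being bought. If the range
starts above zero, no such market-free rule exists for large $n$, but two
programs in total suffice (Theorems \ref{thm:free} and \ref{thm:limits}).
\end{enumerate}
Section \ref{sec:model} presents the model. Section \ref{sec:dsic} treats
dominant strategy payments and Section \ref{sec:bic} treats Bayesian
payments. Section \ref{sec:end} concludes.

\section{The Model}\label{sec:model}
There are $n$ sellers and $m$ divisible items. Seller $i$ offers a publicly
known bundle $B_i$, and the buyer needs $D_j\ge0$ units of item $j$. The
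bundles and the demands, written as binary rationals, form a \emph{market}.
Seller $i$ has a private unit cost $c_i\in(\cl,\ch)$ and a private capacity
$q_i\in[\ql,\qh]$, where $0\le\cl<\ch$ and $0<\ql<\qh$ are rational. His bid
$b_i$ is a pair of this form. An auction chooses payments $t_i(b)$ and
quantities $x(b)$ in
\[
P(q)=\Big\{x:\ 0\le x_i\le q_i\ \ \forall i,\quad
\sum_{i:\,j\in B_i}x_i\ge D_j\ \ \forall j\Big\}.
\]
The utility of seller $i$ is $t_i-c_ix_i$. We make the following
assumptions.
\begin{itemize}
\item As in \cite{GN}, sellers cannot overstate their capacities, and the
demands can always be met, that is, even when every capacity is $\ql$.
\item The types are i.i.d.\ with a density $f$ that is positive and three
times continuously differentiable on $[\cl,\ch]\times[\ql,\qh]$.
\item The prior is regular: on this rectangle, the virtual cost
$H(c,q)=c+F(c|q)/f(c|q)$ satisfies $\partial_cH>0$ and $\partial_qH\le0$.
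\item Both $f$ and $H$ can be evaluated to $p$ digits in time polynomial in
$p$.
\end{itemize}
We call such a prior \emph{admissible}. It is fixed throughout, and hidden
constants may depend on it. Costs are \emph{uniform} if
$f(c|q)\equiv1/(\ch-\cl)$. Table \ref{tab} lists the remaining notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|l|l|}
\hline
$F(c|q)$, $f(c|q)$ & Distribution and density of cost given capacity\\\hline
$w_i$, $\bar w$ & Virtual cost $H(c_i,q_i)$, and the maximum of $H$\\\hline
$g(\cdot,q)$ & Inverse of $H(\cdot,q)$; primes refer to its first argument\\\hline
$h(\cdot|q)$ & Density of virtual cost given capacity, zero outside its range\\\hline
$\chi(v,q)$ & Lexicographically first minimizer of $v\cdot x$ over $P(q)$\\\hline
$X_i(b_i)$, $T_i(b_i)$ & Expectations of $x_i$ and $t_i$ over the other types\\\hline
\end{tabular}
\end{table}

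\subsection{Some Preliminaries}\label{sec:prelim}
An auction is DSIC if truthful bidding is optimal against all bids of the
others. It is BIC if truthful bidding is optimal in expectation against
truthful opponents. Ex-post and interim IR require nonnegative truthful
utility in the same two senses. In a BIC and interim IR auction, the
envelope formula \cite{My,IK,GN} gives
\begin{equation}\label{eq:env}
T_i(c_i,q_i)=c_iX_i(c_i,q_i)+\int_{c_i}^{\ch}X_i(c,q_i)\,dc+\rho_i(q_i),
\qquad\rho_i\ge0.
\end{equation}
In a DSIC and ex-post IR auction, the same formula holds for $t_i$ and $x_i$
at each $b_{-i}$, with $\rho_i(q_i,b_{-i})\ge0$. For any bounded function
$\psi$, Fubini's theorem gives
\begin{equation}\label{eq:fub}
\E\Big[c_i\psi(c_i)+\int_{c_i}^{\ch}\psi(c)\,dc\ \Big|\ q_i\Big]
=\E[w_i\psi(c_i)\mid q_i].
\end{equation}
The buyer's expected cost is therefore $\E\sum_i(w_ix_i+\rho_i)$. Its
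minimum, $\OPT$, is attained by the auction of \cite{GN}:
\begin{equation}\label{eq:gn}
x^*(b)=\chi(w,q),\qquad
t_i^*(b)=c_ix_i^*(b)+\int_{c_i}^{\ch}x_i^*(c,q_i,b_{-i})\,dc .
\end{equation}

We shall use two descriptions of what seller $i$ faces. Fix $q_i$ and
$b_{-i}$. Let $V(v)$ be the value of the linear program, and $\chi_i(v)$ his
quantity, when $w_i$ is replaced by $v\in\mathbb R$. Then $V$ is concave and
piecewise linear, and $\chi_i$ is a non-increasing supergradient of $V$. We
call the jumps of $\chi_i$ in $(\cl,\bar w)$ his \emph{price breaks}.

Next, let $R(y)$ be the least virtual cost at which the others can complete
the order when he supplies $y$. It is convex and does not depend on $b_i$.
Put $\lambda=-R'$, with $\lambda=\infty$ where completion is impossible.
Whenever $v>0$ is not one of the finitely many values of $\lambda$,
\begin{equation}\label{eq:tariff}
\chi_i(v)=\text{length of }\{y\in(0,q_i):\lambda(y)>v\}.
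\end{equation}
Since $\partial_qH\le0$, the integral in (\ref{eq:gn}) is non-decreasing in
$q_i$. Also, $x_i^*$ is non-increasing in $c_i$. These two facts make
(\ref{eq:gn}) DSIC, and it is clearly ex-post IR.

\begin{example}
The buyer needs one unit of $A$ and two of $B$. Three sellers with ample
capacity offer $\{A,B\}$, $\{A\}$ and $\{B\}$. For seller 1, $\lambda$ is
$w_2+w_3$ on the first unit and $w_3$ on the second. If $w_1<w_3$ and
$w_2+w_3<H(\ch,q_1)$, he is paid $g(w_2+w_3,q_1)+g(w_3,q_1)$. When $g$ is
not affine, the total saving $w_2+2w_3$ need not determine this payment.
\end{example}

\section{Dominant Strategy Payments}\label{sec:dsic}
The following example shows what a third item in a bundle makes possible.

\begin{example}
Three sellers with nearly equal costs and ample capacities offer $\{A,B\}$,
$\{A,C\}$ and $\{B,C\}$, and the three demands are equal. If a small amount
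$u$ of item $A$ arrives from elsewhere, the first two orders fall by $u/2$
and the third rises by $u/2$. This response does not depend on the exact
bids. A third item in the first bundle would pass the change $-u/2$ on to
another part of the market.
\end{example}

\subsection{Bundles of Three Items}
\begin{definition}
An auction is \emph{$\eps$-optimal} if it is deterministic, DSIC and ex-post
IR, and its expected cost is at most $\OPT+\eps$. A \emph{payment algorithm}
is a randomized algorithm that receives a market, a number
$\eps\in\{\frac12,\frac14,\dots\}$, and the bids as streams of binary
digits. For each market and $\eps$, there must be an $\eps$-optimal auction
whose payments it outputs to within $\eps$ with probability at least
$19/20$. The probability is over its coins and over bids drawn from the
prior.
\end{definition}

An algorithm that computes $t^*$ is a special case. By the randomized
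exponential time hypothesis we mean that, for some $\alpha_0>0$, no bounded
error algorithm solves 3-SAT in time $O(2^{\alpha_0\ell})$, where $\ell$ is
the number of variables plus clauses. This is equivalent to the usual form
by sparsification \cite{IPZ}.

\begin{theorem}\label{thm:hard}
Fix an admissible prior with non-uniform costs. Consider payment algorithms
for the markets in which every bundle has at most three items, and let $S$
be the size of the market's description.
\begin{enumerate}
\item If one runs in time polynomial in $S$ and $\log(1/\eps)$, then
$\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$.
\item Under the randomized exponential time hypothesis, there is $\alpha>0$
such that none runs in time $\mathrm{poly}(S)\,\eps^{-\alpha}$.
\end{enumerate}
\end{theorem}

We build a market that runs through all assignments of a formula as one
seller's order grows. A second difference of his payment then counts the
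satisfying assignments. The first lemma lets us restrict attention to $t^*$.

\begin{lemma}\label{lem:stable}
Every $\eps$-optimal auction satisfies $\E|t_i-t_i^*|=O(\sqrt\eps)$ for each
$i$.
\end{lemma}
\begin{proof}
Let $\Gamma=w\cdot(x-x^*)\ge0$. By the formula for expected cost,
$\E\Gamma+\E\sum_j\rho_j\le\eps$. Since $x$ is feasible, for $\tau>0$ we have
$V(w_i\pm\tau)\le V(w_i)+\Gamma\pm\tau x_i$. Concavity of $V$ then gives
\[
\chi_i(w_i+\tau)-\Gamma/\tau\ \le\ x_i\ \le\ \chi_i(w_i-\tau)+\Gamma/\tau .
\]
Hence $|x_i-x_i^*|\le\chi_i(w_i-\tau)-\chi_i(w_i+\tau)+\Gamma/\tau$. The
difference of the two $\chi_i$ terms has integral at most $2\tau\qh$ over
$w_i\in\mathbb R$, and $h$ is bounded. Taking $\tau=\sqrt\eps$ gives
$\E|x_i-x_i^*|=O(\sqrt\eps)$. Finally, the ex-post form of (\ref{eq:env})
and (\ref{eq:fub}) give
$\E|t_i-t_i^*|\le\E\rho_i+\E\big[w_i|x_i-x_i^*|\big]$.
\end{proof}

\subsubsection{From a Formula to a Network}
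Let $\Psi$ be a 3-CNF formula with $k$ variables and $\ell-k$ clauses.
Computing the number $\#\Psi$ of its satisfying assignments is \#P-complete
\cite{Va}. We may assume that $\ell$ is large. Put $\kappa=4^{-\ell}$.

A \emph{network} is a directed acyclic multigraph with one source and
out-degrees at most two. On input $s\in[0,1]$ the source has value
$\kappa s/2$. Every other node $v$ has a rational threshold $d_v\in[-1,1]$
and value
\begin{equation}\label{eq:net}
r_v=\Big(d_v-\frac1{16}\sum_{u\to v}r_u\Big)^+,
\end{equation}
where edges are counted with multiplicity. We enumerate assignments by
iterating the tent map, a device familiar from the Klee--Minty cube
\cite{KM} and from deep networks \cite{Te}.

\begin{lemma}\label{lem:net}
In polynomial time one can construct a network with $O(\ell^2)$ nodes, all
with values in $[0,1]$, and a number $\theta\ge2^{-O(\ell)}$ with the
following property. Two sinks, called \emph{probes}, both have value
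$\theta\phi(s)$, where $\phi$ is piecewise linear and
\[
\int_0^1\phi'(s)^2\,ds=2^{-k}\,\#\Psi .
\]
\end{lemma}
\begin{proof}
Let $s_0=s$ and $s_j=2\min(s_{j-1},1-s_{j-1})$. Divide $[0,1]$ into $2^k$
equal intervals. On each such interval $J$, every $s_j$ with $j\le k$ is
affine with slope $\pm2^j$. The signs of $s_0-\frac12,\dots,s_{k-1}-\frac12$
are constant inside $J$, and each sign pattern occurs on exactly one
interval. We read the pattern as a truth assignment.

Give the two literals of variable $j$ the values
$(\pm(s_{j-1}-\frac12))^+$, and give a clause the sum of the values of its
literals. Let $e(s)$ be the distance from $s$ to the nearer end of $J$, so
that $e(s)=2^{-k}\min(s_k,1-s_k)$. A false literal has value $0$. A true
literal has value at least $e(s)$, because it is nonnegative and affine on
$J$ with slope at least $1$ in absolute value. Let $\phi$ be the minimum of
$e$ and all clause values. Then $\phi=e$ on satisfying intervals and
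$\phi=0$ elsewhere, which gives the integral.

Since $\min(u,v)=u-(u-v)^+$, the function $\phi$ is computed from $s$ by
$O(\ell)$ instructions. Each forms $\beta u+\beta'u'+\beta_0$ or its
positive part. Here $u,u'$ are different earlier registers (the second term
may be absent), $\beta,\beta'\in\{1,-1,2,-\frac12\}$, and
$\beta_0\in\{0,\pm\frac12,1\}$. All these expressions lie in $[-2,2]$.

We simulate the instructions in stages. After stage $j$, each register $u$
computed so far has a node whose value is $\theta_ju$ plus a known constant,
where $\theta_j=2^{-16j}\kappa/2$. Stage $0$ is the source. In-degrees will
be at most four, so a node with threshold $1$ has its value in $[\frac34,1]$
and is never truncated. Along a path of such nodes, a single edge multiplies
the variable part by $-\frac1{16}$ and a double edge multiplies it by
$-\frac18$. Paths whose numbers of single and double edges are
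\[
(4,0),\qquad(1,4),\qquad(3,1),\qquad(2,3)
\]
therefore multiply it by $2^{-16}$ times $1$, $-1$, $2$ and $-\frac12$
respectively. We let each path start with a single edge.

In stage $j$, copy every register along a path of the first kind, and join
the operands of instruction $j$ to a new node by the appropriate paths.
Out-degrees remain at most two. If the instruction takes a positive part,
choose the new node's threshold so that the bracket in (\ref{eq:net}) is
exactly $\theta_j(\beta u+\beta'u'+\beta_0)$. This threshold has absolute
value at most $\frac14+2\theta_j\le1$. All other thresholds are $1$. In one
last stage, with no copying, attach two nodes that each compute
$\phi^+=\phi$. The depth is $O(\ell)$, so all constants have $O(\ell)$ bits.
\end{proof}

\subsubsection{From a Network to Bundles}
Linear programs can simulate circuits \cite{DLR}. Here we have only covering
constraints with coefficients $0$ and $1$, and we do not choose the
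objective. We first build a \emph{skeleton}. It has items with signed
demands $d_j$, and \emph{roles} $a$ with bundles and signed quantities
$z_a(s)$. These will become small deviations from a large baseline.

There are two gadgets. Each has its own items, one of which is its
\emph{input}. A role may have one further item, its \emph{target}, which is
the input of a later gadget. Let $u$ be the total amount of the input
delivered from outside the gadget.
\begin{itemize}
\item A \emph{triangle} has items $A$ (the input), $B$ and $C$, each with
demand $0$, and roles $AB$, $AC$ and $BC$. The first two may have targets.
We set $z_{AB}=z_{AC}=-u/2$ and $z_{BC}=u/2$. All three demands are met
exactly.
\item A \emph{ramp} with threshold $d$ has an input with demand $d$ and a
second item with demand $0$. Its only role contains both items and a target,
and has quantity $(d-u)^+$. Both demands are met, at least one exactly.
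\end{itemize}

Each node $v$ becomes a \emph{cell} made of one ramp and six triangles. The
ramp has threshold $d_v$ and targets the first triangle, which targets the
second. The second uses both its targets, and each leads to a chain of two
triangles. Each edge leaving $v$ is assigned its own chain, whose last
triangle targets the ramp at the head of that edge. An unused chain ends
without a target. As $(-\frac12)^4=\frac1{16}$, the ramp quantities obey
(\ref{eq:net}).

Finally, we add an item $O$ with demand $1$ and two individual sellers, who
are not counted as roles. For $i=1,2$, seller $i$ has bundle $\{O,I_i\}$,
where $I_i$ is the input of a chain of $2\ell+1$ triangles. Their quantities
are $s$ and $1-s$. The second chain ends without a target. The first
delivers $-\kappa s/2$ to the ramp of the source. That ramp has threshold
$0$, so its quantity is $\kappa s/2$, as required.

Every bundle has at most three items, and $|z_a|,|d_j|\le1$. We may
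\emph{switch off} a probe by changing its threshold to $0$. This makes all
quantities in its cell zero and changes no others.

\begin{lemma}\label{lem:price}
Let $\mu>0$ and $0<\eta\le0.01$, and give each role a cost
$\omega_a\in[(1-\eta)\mu,\mu]$. There are numbers
$\nu_1,\nu_2\in[\mu/2,\mu]$ and $\zeta\in[-4\eta\mu,4\eta\mu]$, explicit
linear functions of $\omega$, with the following property. For every $s$ and
every setting of the switches, the gadget items have prices $\pi\ge0$ such
that
\begin{enumerate}
\item the bundle of each role $a$ has total price $\omega_a$, and every item
with a positive price is supplied exactly;
\item the two ramp items of probe $p$ have total price $\nu_p$;
\item $\pi_{I_1},\pi_{I_2}<\mu$ and
$|\pi_{I_1}-\pi_{I_2}-\zeta|\le\mu\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale so that $\mu=1$, and price the gadgets from last to first. Suppose the
targets of a triangle have prices $p$ and $p'$, where a missing target has
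price $0$. Its three bundle equations have a unique solution, with
$\pi_A=\frac12(\omega_{AB}+\omega_{AC}-\omega_{BC}-p-p')$. This solution
satisfies
\[
\Big|\pi_A-\frac{1-p-p'}2\Big|\le\eta,\qquad
\pi_B,\pi_C\ \ge\ \frac{1-|p-p'|}2-\eta .
\]
For a ramp with role $a$ and target price $p$, put the price $\omega_a-p$ on
one of its items that is supplied exactly, and $0$ on the other.

We claim that every input has a price in $[0,0.7]$. Suppose this holds for
the ramps that a cell targets. Going backwards through the cell's four
levels of triangles, the input prices lie in
\[
[0.14,\,0.51],\qquad[0.23,\,0.44],\qquad[0.05,\,0.28],\qquad[0.35,\,0.49].
\]
The total price of the two ramp items thus lies in $[0.5,0.65]$. In the two
long chains, every input price lies in $[0.14,0.51]$. This proves the claim,
and it follows that $\pi_B,\pi_C\ge0.14$ in every triangle. This gives
statement 1. A probe is a sink, so its total depends only on the costs in
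its own cell. This gives statement 2.

Let $\zeta$ be the value of $\pi_{I_1}-\pi_{I_2}$ obtained by replacing the
price of the source's input with $0$. The two chains then start from the
same price. Each triangle takes a difference $\Delta$ between them to one of
size at most $|\Delta|/2+2\eta$, so $|\zeta|\le4\eta$. Restoring the true
price changes $\pi_{I_1}$ by at most $0.7\cdot2^{-2\ell-1}\le\kappa$.
\end{proof}

\subsubsection{Random Bids}
\begin{proof}[Proof of Theorem \ref{thm:hard}]
\emph{Constants.} Suppose $\partial_c^2H\equiv0$. The ratio $F/f$ has value
$0$ and slope $1$ at $\cl$, so $F/f=c-\cl$ and costs are uniform. Hence
$\partial_c^2H\ne0$ at some interior point. We can therefore choose
rationals $\lambda_0$ and $\delta>0$ with $\lambda_0-3\delta>\cl$, and a
nondegenerate rational interval $Q$ of capacities, such that for $q\in Q$
the function $g(\cdot,q)$ is defined on
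$[\lambda_0-3\delta,\lambda_0+3\delta]$ and has $|g''|\ge\delta$ there. The
derivative $g'''$ is bounded.

Let $G(v)=\E[q_i\mathbf 1\{w_i\le v\}]$. It is continuous, zero up to $\cl$,
and strictly increasing on $[\cl,\bar w]$. Choose
$\mu\in(\cl,\lambda_0-3\delta)$ with $G(\mu)<\ql/2$. Put
$\eta=\min\{0.01,\delta/(5\mu)\}$, and choose a rational $\gamma$ with
$G((1-\eta)\mu)<\gamma<G(\mu)$.

\emph{The market.} Keep sellers 1 and 2, and replace each role by $\ell$
sellers with its bundle. If item $j$ belongs to $n_j$ roles, set
\[
D_j=\gamma\ell\,n_j+\kappa d_j .
\]
For large $\ell$ these demands are nonnegative. Since $\gamma<\ql/2$, they
can be met at minimum capacities. The switch settings $\sigma\in\{0,1\}^2$,
with $1$ meaning on, give four markets. They have the same sellers and
differ in two demands. We use one random bid profile in all four.

Order the sellers of a role $a$ by virtual cost. Call \emph{marginal} the
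one at whom their cumulative capacity passes $\gamma\ell$, and let
$\omega_a$ be his virtual cost. By Hoeffding's inequality, he exists and
$\omega_a\in[(1-\eta)\mu,\mu]$, except with probability $e^{-\Omega(\ell)}$.
Every nonempty sum of capacities has a uniformly bounded density. So, except
with probability $O(2^\ell\kappa)$, no subset of the role has total capacity
within $\kappa$ of $\gamma\ell$. With probability $1-o(1)$ both properties
hold for all $O(\ell^2)$ roles, and we assume that they do. When a role's
order varies within $\gamma\ell\pm\kappa$ and is filled cheapest first, only
the marginal seller's quantity changes.

Call the market \emph{active} if
\[
q_1\in Q,\qquad \lambda_0-3\delta<w_1<\lambda_0-2\delta,\qquad
|w_2-\lambda_0|<\delta .
\]
This event has a positive probability that does not depend on $\Psi$. Assume
for now that it occurs.

\emph{The payment to seller 1.} Suppose he supplies $y=\kappa s$. Let seller
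2 supply $\kappa(1-s)$, and let each role supply $\gamma\ell+\kappa z_a(s)$,
cheapest first. This meets the demands. Take the prices of Lemma
\ref{lem:price}, together with $\pi_O=w_2-\pi_{I_2}>0$. Among the sellers
other than 1, those whose virtual cost is below the price of their bundle
supply their capacity, and those whose virtual cost is above it supply
nothing. Items with positive prices are supplied exactly. By linear
programming duality, this allocation attains $R(y)$, and
$-(\pi_O+\pi_{I_1})$ is a subgradient of $R$ at $y$.

Put $\bar\lambda=w_2+\zeta$. For large $\ell$ we obtain, in all four markets
and for almost all $y\in(0,\kappa)$,
\begin{equation}\label{eq:window}
|\lambda^\sigma(y)-\bar\lambda|\le\mu\kappa,\qquad
|\lambda^\sigma(y)-\lambda_0|<\delta+4\eta\mu+\mu\kappa\le2\delta .
\end{equation}
At $y=\kappa$ seller 2 supplies nothing, so the prices remain optimal with
$\pi_O=0$. Hence $\lambda^\sigma(y)\le\pi_{I_1}<\mu<w_1$ for $y>\kappa$. By
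(\ref{eq:tariff}) and (\ref{eq:gn}), seller 1 supplies $\kappa$ and is paid
\begin{equation}\label{eq:pay}
t^\sigma=\kappa\int_0^1 g\big(\lambda^\sigma(\kappa s),q_1\big)\,ds .
\end{equation}

\emph{Counting.} Switching on probe $p$ raises $R(\kappa s)$ by
$\kappa\sum_a\omega_az_a(s)$, summed over its cell. Write each $\omega_a$ as
a sum of item prices. The cell's net supply of every triangle item is zero,
so the increase equals $\kappa\nu_p\theta\phi(s)$. Thus
\begin{equation}\label{eq:probe}
\lambda^\sigma(\kappa s)=\lambda^{00}(\kappa s)
-\theta(\sigma_1\nu_1+\sigma_2\nu_2)\,\phi'(s).
\end{equation}
Substitute this in (\ref{eq:pay}) and apply the mean value theorem twice.
For some $\xi(s)$ within $\mu\kappa$ of $\bar\lambda$,
\[
t^{11}-t^{10}-t^{01}+t^{00}
=\kappa\theta^2\nu_1\nu_2\int_0^1g''(\xi(s),q_1)\,\phi'(s)^2\,ds .
\]
Since $|g''|\ge\delta$ and $g'''$ is bounded, Lemma \ref{lem:net} gives
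\begin{equation}\label{eq:count}
t^{11}-t^{10}-t^{01}+t^{00}=\Lambda\cdot\#\Psi\cdot(1+O(\kappa)),\qquad
\Lambda=2^{-k}\kappa\theta^2\nu_1\nu_2\,g''(\bar\lambda,q_1).
\end{equation}
Here $|\Lambda|\ge2^{-C\ell}$ for an integer constant $C$. We can compute
$\Lambda$ to relative error $O(\kappa)$ in polynomial time from $O(\ell)$
digits of each bid, finding $g$ by bisection and $g''$ by finite
differences. Since $\kappa\,\#\Psi\le2^{-\ell}$, it suffices to know the
four payments to within $2^{-C\ell}/20$. Dividing by $\Lambda$ and rounding
then gives $\#\Psi$.

\emph{The reduction.} Replace each of the four markets by a constant number
of disjoint copies, enough that some copy is active with probability $0.99$.
The linear program separates over the copies. Draw the first $\ell$ digits
of the bids by rejection sampling, and later digits uniformly as they are
needed. As $f$ is Lipschitz, the total variation error is $o(1)$.

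Run the payment algorithm on the four markets with $\eps=2^{-4C\ell}$. All
four runs succeed with probability at least $4/5-o(1)$. By Lemma
\ref{lem:stable} and Markov's inequality, with probability $1-o(1)$ all four
$\eps$-optimal auctions pay every copy of seller 1 within $2^{-C\ell}/40$ of
$t^*$. Find an active copy from the digits of the bids, which fails with
probability at most $0.01+o(1)$, and apply (\ref{eq:count}). The result is
$\#\Psi$ with probability above $2/3$.

The markets have size polynomial in $\ell$, and $\log(1/\eps)=O(\ell)$. This
proves statement 1. Statement 2 follows on taking $\alpha<\alpha_0/(4C)$.
\end{proof}

\subsection{Bundles of Two Items}
For a formula with no clauses, $\phi'$ has $2^{k+1}-1$ jumps. By
(\ref{eq:probe}), the expected number of price breaks with bundles of three
items can therefore be superpolynomial in $n$. With two items it is at most
linear. The proof adapts the shifting of normal cones used by Dadush and
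H\"ahnle \cite{DH}; see \cite{BCMRR} for a related bound for flows.

\begin{theorem}\label{thm:two}
Fix an admissible prior, and suppose every bundle has at most two items. For
all demands and capacities, the expected number of price breaks of a seller
is $O(n)$. His payment $t_i^*$ is determined exactly by an expected $O(n)$
linear programs and evaluations of $g$.
\end{theorem}
\begin{proof}
We first recall why every edge of $P(q)$ is parallel to a vector with
entries in $\{0,\pm1,\pm2\}$. Let $\xi$ be the direction of an edge, and keep
only the items whose constraints are tight along it. Create nodes $j^+$ and
$j^-$ for each such item, and one more node $*^+=*^-$ that stands for a
missing item. A seller $i$ with items $j,j'$ gets the arcs $j^+\to j'^-$ and
$j'^+\to j^-$, each with signed flow $\xi_i$. This is a nonzero circulation,
so it contains a simple cycle that agrees with it in sign. Send one unit
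around that cycle and add the flows on each seller's two arcs. The resulting
vector is nonzero, has entries in $\{0,\pm1,\pm2\}$, and vanishes wherever
$\xi$ does. It also preserves the tight item constraints. Hence it is
parallel to $\xi$, and we normalize all edge directions in this way.

For a vertex $x$, let $C_x$ be the cone of objective vectors for which $x$
is optimal. These are the vectors $w$ with $w\cdot\xi\ge0$ for every edge
direction $\xi$ leaving $x$. The cones partition $\mathbb R^n$ up to a null
set. Write all constraints in the form $a\cdot x\ge\beta$, and let $u_x$ be
the sum of the vectors $a$ of those tight at $x$. Then
$\|u_x\|_\infty\le3$. Moreover $u_x\cdot\xi\ge1$, since it is a sum of
nonnegative integers that are not all zero. Hence both $2u_x$ and $2u_x+e_i$
lie in $C_x$, where $e_i$ is the $i$th unit vector. So if $\tau>0$ and
$w\in C_x+2\tau u_x$, then $x$ is optimal for both $w$ and $w+\tau e_i$.

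The number $Z$ of price breaks of seller $i$ does not depend on $w_i$. Draw
$w_i$ uniformly from $(\cl,\bar w)$ and each other $w_j$ from
$h(\cdot|q_j)$, and let $p=\prod_jp_j$ be the joint density. The probability
that $w$ and $w+\tau e_i$ share an optimal vertex is at least
\[
\sum_x\int_{C_x}p(w+2\tau u_x)\,dw\ \ge\
\prod_j\int_{\mathbb R}\inf_{|z|\le6\tau}p_j(v+z)\,dv\ \ge\ 1-O(n\tau).
\]
The last step holds because each $p_j$ is bounded and Lipschitz on the
interval that supports it, with constants depending only on the prior.

No optimal vertex is shared when a price break lies in $(w_i,w_i+\tau)$.
Given $w_{-i}$, this has probability $Z\tau/(\bar w-\cl)$ for all small
$\tau$. Dividing by $\tau$ and applying Fatou's lemma gives $\E Z=O(n)$.

The method of Eisner and Severance \cite{ES} finds the $Z$ breakpoints of a
concave piecewise linear function on an interval from $O(Z+1)$ evaluations
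of the function and a supergradient. For $V$, each evaluation is one linear
program. The integral in (\ref{eq:gn}) is then a sum of at most $Z+1$ terms.
\end{proof}

\subsection{Uniform Costs and Moderate Accuracy}
The next observation shows that Theorem \ref{thm:hard} needs both
non-uniform costs and high accuracy.

\begin{proposition}\label{prop:approx}
For an admissible prior, every market has an $\eps$-optimal auction that
needs $O(\sqrt{n/\eps})$ linear programs per seller. If costs are uniform,
$t_i^*$ needs one linear program beyond the allocation.
\end{proposition}
\begin{proof}
Interpolate $H(\cdot,q)$ linearly between $K+1$ equally spaced costs, and
run (\ref{eq:gn}) with the interpolant $\tilde H$. It is increasing in $c$
and non-increasing in $q$, so the auction is DSIC and ex-post IR by Section
\ref{sec:prelim}. Its expected cost exceeds $\OPT$ by at most
$2n\qh\|H-\tilde H\|_\infty=O(n/K^2)$. On an interval $[c,c']$ where
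$\tilde H$ has slope $\beta$, the integral of seller $i$'s quantity is
$[V(\tilde H(c',q_i))-V(\tilde H(c,q_i))]/\beta$, with $V$ formed from the
interpolated virtual costs. So $K$ further programs give his payment, and
$K=O(\sqrt{n/\eps})$ suffices. For uniform costs $H=2c-\cl$, and $K=1$ is
exact.
\end{proof}

\section{An Optimal Auction whose Prices Ignore the Market}\label{sec:bic}
The problem posed in \cite{GN} asks only for BIC, which constrains only the
interim payments. We use this freedom together with a symmetry of the linear
program. Multiplying one virtual cost by $r$ has the same effect as dividing
all the others by $r$. So the orders that a seller would receive at a higher
bid are orders that he already receives, at his actual bid, against cheaper
rivals. It remains to weight them by likelihood ratios, as in importance
sampling.

\begin{theorem}\label{thm:free}
Fix an admissible prior. In every market, each of the following payment
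rules makes $x^*$ a deterministic, BIC and ex-post IR auction with expected
cost exactly $\OPT$.
\begin{enumerate}
\item If $\cl=0$, pay seller $i$ for each unit he supplies the price
\begin{equation}\label{eq:unit}
p_i(b)=c_i+\int_{c_i}^{\ch}\ \prod_{j\ne i}
\frac{r\,h(rw_j|q_j)}{h(w_j|q_j)}\,dc,\qquad r=\frac{H(c,q_i)}{w_i}.
\end{equation}
\item For any $\cl\ge0$, put $v_j=-\ln F(c_j|q_j)$, solve the one further
program $\tilde x=\chi(v,q)$, and pay
\[
t_i=c_ix_i^*+\tilde x_i\int_{c_i}^{\ch}\ \prod_{j\ne i}
r\,h(rv_j|q_j)\,e^{v_j}\,dc,\qquad r=\frac{H(c,q_i)}{v_i}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix all capacities, a number $v_i>0$ and a number $r>0$. Let the $v_j$ with
$j\ne i$ be independent with densities $k_j$. Suppose that $k_j(z)>0$
whenever $h(rz|q_j)>0$. The substitution $u_j=rv_j$ and the identity
$\chi(v,q)=\chi(rv,q)$ give
\begin{align}
\E\Big[\chi_i(v,q)\prod_{j\ne i}\frac{r\,h(rv_j|q_j)}{k_j(v_j)}\Big]
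&=\int\chi_i(v,q)\prod_{j\ne i}r\,h(rv_j|q_j)\,dv_{-i}\notag\\
&=\int\chi_i\big((rv_i,u_{-i}),q\big)\prod_{j\ne i}h(u_j|q_j)\,du_{-i}.
\label{eq:scale}
\end{align}
When $rv_i=H(c,q_i)$, the average of (\ref{eq:scale}) over $q_{-i}$ is
$X_i^*(c,q_i)$.

For the first rule, take $v=w$ and $k_j=h(\cdot|q_j)$. The support condition
holds because $r\ge1$ and $h(\cdot|q_j)$ is positive exactly on an interval
that starts at zero. For the second rule, $k_j(z)=e^{-z}$ is positive on all
of $(0,\infty)$.

In both cases, integrating over $c$ shows that, for every bid,
\[
T_i(c_i,q_i)=c_iX_i^*(c_i,q_i)+\int_{c_i}^{\ch}X_i^*(c,q_i)\,dc
=T_i^*(c_i,q_i).
\]
The interim quantities and payments are those of (\ref{eq:gn}), so the
auction is BIC and costs $\OPT$. Finally, $t_i\ge c_ix_i^*$ at every
profile.
\end{proof}

\begin{example}
Let costs be uniform on $(0,1)$, and let $c_{\max}$ be the highest cost bid.
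Formula (\ref{eq:unit}) becomes
\[
p_i=c_i\Big(1+\frac{c_{\max}^{-n}-1}{n}\Big).
\]
Whatever the bundles and demands are, the buyer may purchase the cheapest
cover and give all suppliers this one percentage markup.
\end{example}

\begin{example}
Let $w$ have density $\frac23(1+w)$ on $(0,1)$, independently of capacity,
and let the cost be $g(w)=w(3+2w)/(6+3w)$. Differentiating
$g(w)(w+w^2/2)=w^2/2+w^3/3$ shows that the virtual cost is $w$. This prior
is admissible and its costs are not uniform, so Theorem \ref{thm:hard}
applies to it. Yet the Bayesian unit price
\[
p_i=c_i+w_i\int_1^{1/\max_jw_j}g'(rw_i)\prod_{j\ne i}
\frac{r(1+rw_j)}{1+w_j}\,dr
\]
is an elementary integral, that of a polynomial divided by $(rw_i+2)^2$.
\end{example}

\subsection{Necessary Conditions}
\begin{definition}
For a given prior and $n$, a \emph{market-free rule} is a payment function
$t(b,x)$ of the bids and the allocation alone that makes $x^*$ an optimal
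BIC and interim IR auction in every market with $n$ sellers.
\end{definition}

Rule (\ref{eq:unit}) is market-free. It needs $\cl=0$, and its prices are
occasionally very large. Neither feature can be avoided.

\begin{theorem}\label{thm:limits}
Fix an admissible prior.
\begin{enumerate}
\item If $\cl>0$ and $n>2+\cl/(\ch-\cl)$, there is no market-free rule.
\item If $\cl=0$ and $n\ge2$, every market-free rule has a payment of
infinite variance in some market.
\end{enumerate}
\end{theorem}
\begin{proof}
Optimality forces $\E\rho_1=0$ in (\ref{eq:env}). So a market-free rule has
$T_1=T_1^*$ almost everywhere in each market. In the \emph{monopoly market},
the buyer needs $\ql$ units of an item that only seller 1 offers, and
nothing else. There $x^*=(\ql,0,\dots,0)$ and $T_1^*=\ch\,\ql$ at all bids.

For statement 1, compare it with a market of $m=n-1$ items, each with demand
$\ql$. Seller 1 offers all the items, and seller $j+1$ offers all but item
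$j$. Suppose $w_1<\cl\,m/(m-1)$, which has positive probability. If each
item is priced at $w_1/m$, every rival's bundle is worth less than $\cl$. By
duality, $x^*=(\ql,0,\dots,0)$ whatever the rivals bid. The rule therefore
gives these types the interim payment $\ch\,\ql$, as in the monopoly market.

On the other hand, the rivals can meet the demands by supplying $\ql/(m-1)$
each, and the bound on $n$ says that $\cl\,m/(m-1)<\ch$. So at costs near
$\ch$, seller 1 supplies less than $\ql$ with positive probability. He never
supplies more than $\ql$. Hence the types above have $T_1^*<\ch\,\ql$, a
contradiction.

For statement 2, change the monopoly market so that seller 2 also offers the
demanded item. Let $\Delta(b)$ be the payment to seller 1 in the monopoly
market minus his payment in the new market. For almost every $b_1$ with
$c_1\le\ch/2$,
\[
\E[\Delta\mid b_1]=\ql\int_{c_1}^{\ch}\Pr\big(w_2<H(c,q_1)\big)\,dc
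=\Omega(1).
\]
The two allocations agree unless $w_2\le w_1$, so $\Delta=0$ outside this
event. Given $b_1$, the event has probability $O(c_1)$. The Cauchy--Schwarz
inequality gives $\E[\Delta^2\mid b_1]=\Omega(1/c_1)$. Since $f$ is bounded
away from zero, $\E\Delta^2=\infty$. Thus one of the two payments has
infinite variance.
\end{proof}

\section{Conclusion}\label{sec:end}
For divisible goods and admissible i.i.d.\ priors, we have shown the
following.
\begin{itemize}
\item With non-uniform costs and bundles of three items, the payments of
deterministic, DSIC, ex-post IR auctions are \#P-hard on random bids, when
cost and payments must be exponentially accurate.
\item With uniform costs, or with bundles of two items, the exact payments
take polynomially many linear programs in expectation.
\item An exactly optimal BIC auction needs at most two linear programs in
total. Market-free payments exist for every $n$ precisely when the cost
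range starts at zero.
\end{itemize}
Our hard markets have random bids but carefully chosen demands. We do not
know whether perturbing the demands as well makes the payments easy. It also
remains to find the best exponent of $1/\eps$, which lies between those of
Theorem \ref{thm:hard} and Proposition \ref{prop:approx}.

\end{document}
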